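# Minimax Optimal Universal FIR MMSE Filtering in Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the causal estimation of an arbitrary bounded signal observed in independent, zero mean noise of known variance $\sigma^2$ and amplitude at most $B_N$. For $d\ge2$ and $B_N>\sigma$, we show that the minimax regret in mean-squared error (MSE) against the best finite-duration impulse response (FIR) filter of order $d$ is asymptotically $[(d-2)\sigma^2+B_N^2](\ln n)/n$, whatever the signal amplitude. The value is the same whether the FIR filter is tuned to the expected error or to the realized one, and it is attained by a recursive filter that knows only $\sigma^2$. The actual regret of this filter is logarithmic with high probability. At an arbitrarily small cost in the leading constant, the probability of a fixed excess MSE is $\exp(-\Omega(n))$, which is the best possible order. The analysis joins an implicit second-order update with a converse based on signals whose optimal filter is exactly FIR.**

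***Index Terms*—FIR MMSE filtering, individual sequences, minimax regret, online learning, universal filtering.**

## I. Introduction

A Wiener filter is designed from the second-order statistics of the signal. When the signal has no known statistics, or no statistics at all, one can instead ask for a causal estimator that does almost as well as the best FIR filter on every individual signal. The excess cumulative squared error is called the regret. This paper determines how small it can be made.

The problem was formulated by Moon and Weissman [1] for bounded, independent, not necessarily identically distributed noise of known variance. Their main theorem has two parts. First, the regret of the expected error is $O(\ln n)$, with a coefficient that is polynomial in the filter order and in the signal and noise bounds $B_X$ and $B_N$. Second, a fixed excess in the actual MSE has probability at most $\exp(-\Theta(n^{1/3}))$. For the expectation of the actual regret, they indicated an $O(\ln^2n)$ bound and left the logarithmic rate open [1, Sec. VI-C].

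The closest later work is that of Garber and Hazan [2]. They bounded the regret of the expected error by $O(d^4B_X^4(B_X+B_N)^4\sigma^{-6}\ln n)$ with a filter of linear complexity, and gave a second filter that achieves this on every subinterval. Neither paper identifies the optimal coefficient or proves a logarithmic bound on the actual regret. Matching upper and lower bounds are known in on-line regression and prediction [3], [4], but there the learner eventually sees the quantity it is estimating.

We work in the model of [1] and strengthen both parts of its theorem. For $d\ge2$ and $B_N>\sigma$, the optimal coefficient of $\ln n$ is exactly $(d-2)\sigma^2+B_N^2$. The upper bound holds for the expected actual regret, which answers the question in [1], and also with high probability. The tail exponent $n^{1/3}$ is replaced by the optimal order $n$. The signal amplitude enters only through a lower-order term, and there only logarithmically. The converse covers all causal filters, linear or not.

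Several of our tools are borrowed. The unbiased loss estimate is that of [1]. Placing the current regressor in the Gram matrix is due to Vovk [3] and to Azoury and Warmuth [5]. We use an implicit update [6] and the projection of the online Newton step [7]. Modifying the loss by a quadratic centered at the current iterate appears in [2]. Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi [8] use a related shift to create a negative term that absorbs martingale fluctuations, as we do. The converse uses the van Trees argument [9] and channel inversion in the spirit of [10]. What is added here is an output rule and an accounting that lose nothing in the leading term, together with a family of signals on which they are tight.

Section II states the problem, the filter, and the results. Section III explains the filter, and Section IV proves the theorems. Sections V and VI treat stochastic signals and discuss implementation and scope, and Section VII concludes. The lemmas are proved in the Appendix.

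## II. Problem Formulation, Filter Description, and Main Result

### A. Problem Formulation

A deterministic signal with $|x_t|\le B_X$ is observed as
$$Y_t=x_t+N_t,\qquad t=1,2,\ldots \tag{1}$$
The $N_t$ are independent, with $EN_t=0$, $EN_t^2=\sigma^2>0$, and $|N_t|\le B_N$. As in [1], their distributions are unknown and may vary with $t$. We call such a pair of signal and noise *admissible*. Let $\kappa=\sup_tEN_t^4/\sigma^4$, so that $1\le\kappa\le B_N^2/\sigma^2$.

Write $\mathbf Y_t=[Y_t,\ldots,Y_{t-d+1}]^T$, and define $\mathbf x_t$ and $\mathbf N_t$ likewise, with zeros at nonpositive indices. Let $\mathbf Z_t$ be $\mathbf Y_t$ without its first entry. Let $\mathbf e=[1,0,\ldots,0]^T$ and $\|\mathbf w\|_H^2=\mathbf w^TH\mathbf w$.

A filter is a sequence of maps $\hat X_t(Y^t)$. Its *actual regret* and its *regret of the expected error* are
$$R_n=\sum_{t=1}^n(x_t-\hat X_t)^2-\min_{\mathbf u\in\mathbb R^d}\sum_{t=1}^n(x_t-\mathbf u^T\mathbf Y_t)^2, \tag{2}$$
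$$\bar R_n=E\sum_{t=1}^n(x_t-\hat X_t)^2-\min_{\mathbf u\in\mathbb R^d}E\sum_{t=1}^n(x_t-\mathbf u^T\mathbf Y_t)^2. \tag{3}$$
We always have $\bar R_n\le ER_n$. Dividing by $n$ gives the regrets in MSE.

### B. Description of the Filter

Fix a nonincreasing sequence $\eta_t\in(0,1/2]$, and let $\mathcal V=\{\mathbf v\in\mathbb R^d:0\le\mathbf e^T\mathbf v\le1\}$. The filter keeps a vector $\mathbf v_t$ and a matrix $H_t$, starting from $\mathbf v_0=\mathbf 0$ and $H_0=\sigma^2I$. Let $J_t$ be $H_t$ without its first row and column. At time $t$, compute
$$h_t=\mathbf Y_t^TH_{t-1}^{-1}\mathbf Y_t,\qquad g_t=\mathbf Z_t^TJ_{t-1}^{-1}\mathbf Z_t,\qquad k_t=\frac{h_t-g_t}{1+g_t}, \tag{4}$$
$$\mathbf p_t=\mathbf v_{t-1}+\sigma^2H_{t-1}^{-1}\mathbf e,\qquad \nu_t=\frac{\mathbf p_t^T\mathbf Y_t}{1+h_t}, \tag{5}$$
with $g_t=0$ if $d=1$. The output is
$$\hat X_t^*=Y_t-\hat N_t,\qquad \hat N_t=\frac{\mathbf p_t^T\mathbf Y_t}{(1+g_t/2)(1+k_t)}. \tag{6}$$
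The state is then updated by
$$\begin{gathered}H_t=H_{t-1}+(1-\eta_t)\mathbf Y_t\mathbf Y_t^T,\qquad \tilde{\mathbf v}_t=\mathbf p_t-\nu_tH_{t-1}^{-1}\mathbf Y_t,\\ \mathbf v_t=\arg\min_{\mathbf v\in\mathcal V}\|\mathbf v-\tilde{\mathbf v}_t\|_{H_t}.\end{gathered} \tag{7}$$
The filter uses none of $B_X$, $B_N$, $\kappa$, or $n$.

### C. Main Result

Define
$$\Gamma^*=(d-2)\sigma^2+B_N^2,\qquad T_n=\sum_{t=1}^n\frac{\eta_t}{t}.$$

*Theorem 1:* Let either $d\ge2$ and $\Gamma=\Gamma^*$, or $d\ge1$ and $\Gamma=(d-1+\kappa)\sigma^2$. There is a constant $C$, bounded by a polynomial in $d$ and $B_N/\sigma$ alone, for which the following holds with
$$\Delta_n=\Gamma(\ln n+4T_n)+\frac{C\sigma^2}{\eta_n}\ln\Big(2+\frac{B_X}{\sigma}\Big). \tag{8}$$
For every admissible pair and every $n$, the filter (6) satisfies:

(a) $\bar R_n\le ER_n\le\Delta_n$.

(b) For every $\epsilon>0$,
$$P\Big(\frac{R_n}{n}>\epsilon+\frac{\Delta_n}{n}\Big)\le\exp\Big(-\frac{\eta_n\,n\epsilon}{C\sigma^2}\Big).$$

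*Theorem 2:* Let $d\ge1$, $B_N>\sigma$, and $B_X>0$. Below, infima are over all filters, which may know $n$, $B_X$, and $B_N$, and suprema are over admissible pairs.

(a) $\displaystyle\liminf_{n\to\infty}\frac{\inf\sup\bar R_n}{\ln n}\ge\Gamma^*$.

(b) There are $\epsilon_0,c_0>0$ such that $\inf\sup P(R_n/n\ge\epsilon_0)\ge e^{-c_0n}$ for all $n$.

The choice
$$\eta_t=\frac{1}{2\sqrt{1+\ln t}} \tag{9}$$
gives $T_n\le\sqrt{1+\ln n}$, and hence $\Delta_n=\Gamma\ln n+O(\sqrt{\ln n})$. The two theorems therefore determine the minimax regret.

*Corollary 1:* For $d\ge2$, $B_N>\sigma$, and $B_X>0$,
$$\lim_{n\to\infty}\frac{\inf\sup\bar R_n}{\ln n}=\lim_{n\to\infty}\frac{\inf\sup ER_n}{\ln n}=(d-2)\sigma^2+B_N^2 .$$

*Remark:* With (9), a single filter improves both parts of [1, Th. 1]. It has the optimal coefficient and a tail of $\exp(-\Omega(n/\sqrt{\ln n}))$. With a constant $\eta_t=\eta$, the coefficient is $(1+4\eta)\Gamma$ and the tail is $\exp(-\Omega(n))$, matching Theorem 2(b). Since $\epsilon$ may depend on $n$, the Borel–Cantelli lemma then also gives $R_n=O(\ln n)$ almost surely. The second value of $\Gamma$ shows that the same filter does better when the noise is seldom near its peak.

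## III. Derivation of the Universal Filter

The filter is scale equivariant, so we take $\sigma=1$ and write $B=B_N\ge1$ in Sections III and IV and in the Appendix. The letter $C$ denotes constants bounded by polynomials in $d$ and $B$, whose values may change between occurrences. We write $E_{t-1}$ for expectation given $N^{t-1}$, and call functions of $N^{t-1}$ *predictable*.

It is convenient to estimate the noise. With $\mathbf v=\mathbf e-\mathbf u$, the error of an FIR filter is $(N_t-\mathbf v^T\mathbf Y_t)^2$. Up to a constant, the unbiased estimate of this error in [1] is $(\mathbf v^T\mathbf Y_t)^2-2\mathbf e^T\mathbf v$. The vector $\tilde{\mathbf v}_t$ minimizes
$$\|\mathbf v-\mathbf v_{t-1}\|_{H_{t-1}}^2+(\mathbf v^T\mathbf Y_t)^2-2\mathbf e^T\mathbf v,$$
and $\nu_t=\tilde{\mathbf v}_t^T\mathbf Y_t$. Unlike the coefficients in [1] and [2], these depend on $Y_t$. The loss estimate is then biased, but an unexpectedly large sample is no longer mistaken for noise.

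The weight $1-\eta_t$ in (7) holds back some curvature, which will pay for the random fluctuations. The output (6) treats the past and present samples differently. Its factor $1+g_t/2$ agrees to first order with the normalization $\sqrt{1+g_t}$ of recursive residuals [11].

*Definition 1:* Let $a_t=\mathbf e^TH_{t-1}^{-1}\mathbf e$, $\alpha_t=\mathbf e^T\mathbf p_t$, and $\omega_t=\min(h_t,1)^2+a_t^2$. For a deterministic comparator $\mathbf v\in\mathcal V$, let
$$\alpha=\mathbf e^T\mathbf v,\qquad c_t=\mathbf v^T\mathbf Y_t,\qquad f_t=\alpha_t-\alpha,\qquad z_t=\nu_t-c_t,$$
$$D_t=\|\mathbf v_t-\mathbf v\|_{H_t}^2,\qquad \rho_t=(N_t-\hat N_t)^2-(N_t-c_t)^2 .$$

Here $\rho_t$ is the instantaneous regret against $\mathbf v$. Note that $0<a_t\le1$ and $0<\alpha_t\le2$. The Schur complement formula gives
$$h_t=g_t+a_t(s_t+N_t)^2,\qquad k_t=\frac{a_t(s_t+N_t)^2}{1+g_t},\qquad 1+h_t=(1+g_t)(1+k_t), \tag{10}$$
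where $s_t$ is $x_t$ minus a predictable linear function of $\mathbf Z_t$. Thus $s_t$, $g_t$, $a_t$, and $\mathbf p_t$ are all predictable.

*Lemma 1:* For every realization and every $t$:

(a) $D_t-D_{t-1}\le2f_t-a_t+c_t^2-(1+h_t)\nu_t^2-\eta_tz_t^2$.

(b) $(1+h_t)\nu_t^2\ge(1+k_t)\hat N_t^2+(\hat N_t-\nu_t)^2$.

(c) $\|\mathbf p_t\|_{H_{t-1}}^2+\sum_{i<t}\nu_i^2\le2\sum_{i\le t}\alpha_i$, and $\sum_{i\le t}(1+h_i)\nu_i^2\le4t$.

*Proof:* See Appendix A. ∎

## IV. Analysis

### A. The Upper Bound

Three more lemmas are needed. Lemma 2 bounds the regret of one step, and Lemma 3 sums the main terms of that bound. Lemma 4 controls the remainder and the advantage of tuning the FIR filter to the realized noise.

*Lemma 2:* There are functions $U_t$ and $U_t'$ of $N^t$ with $E_{t-1}e^{\lambda U_t}\le1$ and $E_{t-1}e^{\lambda U'_t}\le1$ for all $0\le\lambda\le\eta_t/(200B^4)$, such that
$$\rho_t+D_t-D_{t-1}\le\alpha\ln(1+g_t)+A_t-\frac{\eta_t}{64}(z_t^2+f_t^2)+\frac{C\omega_t}{\eta_t}+U_t \tag{11}$$
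holds both with $A_t=B^2\ln(1+k_t)-a_t$ and with $A_t=\kappa\ln(1+k_t)+U_t'$.

*Proof:* The negative terms of Lemma 1 absorb both the bias and the fluctuations. See Appendix B. ∎

*Lemma 3:* Let $M=B_X+B$, $\ell_n=\ln n+2T_n+1+2\ln(1+M^2)$, and $Q=\sum_{t\le n}(z_t^2+f_t^2)$. For every realization:

(a) $\sum_{t\le n}\ln(1+g_t)\le(d-1)\ell_n$ and $\sum_{t\le n}\ln(1+k_t)\le\ell_n$.

(b) If $\|\mathbf v\|\le2$, then $\sum_{t\le n}a_t\ge\alpha\ln n-\ln(Q+6)-8$.

*Proof:* See Appendix C. ∎

*Remark:* Part (b) is what turns $d-1$ into $d-2$. Either the filter stays near the comparator, and then the $a_t$ sum to at least about $\alpha\ln n$, or $Q$ is large and the negative term of (11) takes over.

*Lemma 4:* Let $\mathcal L(\mathbf v)=\sum_{t\le n}(N_t-\mathbf v^T\mathbf Y_t)^2$ and $0<\delta<1$. There is an integer $t_1\le C\ln(e/\delta)$ such that the following holds for $n\ge t_1$. The minimizer $\bar{\mathbf v}$ of $E\mathcal L$ over $\mathbb R^d$ lies in $\mathcal V$ and has $\|\bar{\mathbf v}\|\le2$. Moreover, with probability at least $1-\delta/2$,
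$$\sum_{t\le n}\omega_t\le C\ln\frac{2+B_X}{\delta}\qquad\text{and}\qquad\mathcal L(\bar{\mathbf v})-\min_{\mathbf v\in\mathbb R^d}\mathcal L(\mathbf v)\le C\ln\frac e\delta. \tag{12}$$

*Proof:* After normalization by its mean, the Gram matrix concentrates at a rate that does not depend on the signal. See Appendix D. ∎

*Proof of Theorem 1:* We show that, with probability at least $1-\delta$,
$$R_n\le\Gamma(\ln n+4T_n)+\frac C{\eta_n}\ln\frac{2+B_X}{\delta}. \tag{13}$$
If $n<t_1$, Lemma 1(b) and (c) give
$$R_n\le\sum_{t\le n}(N_t-\hat N_t)^2\le(2B^2+8)n\le C\ln(e/\delta),$$
and (13) holds.

Let $n\ge t_1$, and take $\mathbf v=\bar{\mathbf v}$. With $\lambda=\eta_n/(200B^4)$, iterated conditioning gives $E\exp(\lambda\sum_{t\le n}U_t)\le1$, and likewise for $U_t'$. By Markov's inequality, both sums are at most $\lambda^{-1}\ln(4/\delta)$ with probability at least $1-\delta/2$. We work on the intersection of this event with (12). Write $\mathcal E$ for any term bounded by $(C/\eta_n)\ln((2+B_X)/\delta)$. For $d\ge2$,
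$$\begin{align}
R_n&\le\sum_{t\le n}\rho_t+\mathcal E \tag{14}\\
&\le\sum_{t\le n}\big\{\alpha\ln(1+g_t)+B^2\ln(1+k_t)-a_t\big\}-\frac{\eta_n}{64}Q+\mathcal E \tag{15}\\
&\le\big(\alpha(d-1)+B^2\big)\ell_n-\alpha\ln n+\ln(Q+6)-\frac{\eta_n}{64}Q+\mathcal E \tag{16}\\
&\le\big(\alpha(d-2)+B^2\big)\ln n+2(d-1+B^2)T_n+\mathcal E, \tag{17}
\end{align}$$
where (14) uses (12); (15) uses Lemma 2, $D_0\le4$, $D_n\ge0$, and (12); (16) uses Lemma 3; and (17) uses
$$\ln(Q+6)\le\frac{\eta_n}{64}(Q+6)+\ln\frac{64}{\eta_n}.$$
Since $\alpha\le1$ and $d-1+B^2\le2\Gamma^*$, this proves (13) for $\Gamma=\Gamma^*$.

For any $d\ge1$, the second form of $A_t$ and Lemma 3(a) give $R_n\le(d-1+\kappa)\ell_n+\mathcal E$ in the same way. This proves (13) for the other value of $\Gamma$.

Part (b) is (13) with $\delta=\exp(-\eta_nn\epsilon/C)$. Integrating this tail gives $ER_n\le\Delta_n+C/\eta_n$, and enlarging $C$ yields Part (a). ∎

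### B. The Lower Bound

Fix $L\in(1,B)$, and let $\mathcal Y=\{-L,0,L\}$ and $\mathcal X=\{\pm b,\pm b/2\}$. Define a channel from $\mathcal X$ to $\mathcal Y$ by
$$W(x,\pm L)=\frac{1+x^2\pm Lx}{2L^2},\qquad W(x,0)=1-\frac{1+x^2}{L^2}. \tag{18}$$
We take $b>0$ so small that $b\le B_X$, $L+b\le B$, and all entries of $W$ are positive. On input $x$, the output has mean $x$ and variance one. Hence every fixed $x^n\in\mathcal X^n$, sent through the memoryless channel $W$, forms an admissible pair.

Let $\mu_{m,q}$ be the signed measure on $\mathcal X$ with total mass one whose first three moments are
$$m,\qquad m^2+q-1,\qquad L^2m-\frac{L^2m-m^3}{q}. \tag{19}$$
It is the unique solution of a Vandermonde system. At $m=0$ and $q=q_0\triangleq1+5b^2/8$ it is uniform, so it is a positive probability measure nearby.

Let $\phi=(\boldsymbol\beta,q)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Phi_\varepsilon$ be the cube of half-side $\varepsilon$ centered at $\phi_0=(\mathbf 0,q_0)$. Define
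$$\psi(\phi,\mathbf Y_t)=\frac{Y_t-\boldsymbol\beta^T\mathbf Z_t}{q}.$$
The next lemma constructs random signals, drawn before any noise is generated, whose optimal causal filter is exactly FIR.

*Lemma 5:* For all small $\varepsilon$, all $\phi\in\Phi_\varepsilon$, and all $n$, there is a probability distribution $P_\phi$ on $\mathcal X^n$ with the following properties. If $X^n\sim P_\phi$ is sent through $W$ and $N_t=Y_t-X_t$, then for $t\le n$:

(a) The law of $X_t$ given $Y^{t-1}$ is $\mu_{\boldsymbol\beta^T\mathbf Z_t,\,q}$.

(b) $E(N_t\mid Y^t)=\psi(\phi,\mathbf Y_t)$.

*Proof:* We invert the channel to obtain a signed measure, and then prove that it is positive. See Appendix E. ∎

*Lemma 6:* Let $\Gamma_0=(d-2)/q_0+L^2/q_0^2$ and $\Gamma'<\Gamma_0$. There are a prior for $\phi$ on a small cube $\Phi_\varepsilon$ and an integer $t'$, both independent of $n$, such that
$$E\big(F(Y^t)-\psi(\phi,\mathbf Y_t)\big)^2\ge\frac{\Gamma'}t$$
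for all $t'\le t\le n$ and all functions $F$.

*Proof:* This is a van Trees argument for a target that depends on the latest observations. See Appendix F. ∎

*Proof of Theorem 2:* For Part (a), draw $\phi$ from the prior of Lemma 6 and then $X^n$ from $P_\phi$. Given $\phi$, the estimator $Y_t-\psi(\phi,\mathbf Y_t)$ is an FIR filter of order $d$. For any filter, put $F_t=Y_t-\hat X_t(Y^t)$. Then
$$\begin{align}
\sup\bar R_n&\ge\sum_{t\le n}E\big\{(N_t-F_t)^2-(N_t-\psi(\phi,\mathbf Y_t))^2\big\} \tag{20}\\
&=\sum_{t\le n}E\big(F_t-\psi(\phi,\mathbf Y_t)\big)^2\ \ge\ \sum_{t=t'}^n\frac{\Gamma'}t, \tag{21}
\end{align}$$
where (20) bounds the supremum by an average and the minimum in (3) by this FIR filter, and (21) follows from Lemma 5(b) and Lemma 6. The limit inferior in Part (a) is therefore at least $\Gamma_0$. Letting $b\downarrow0$ and then $L\uparrow B$ gives $\Gamma_0\to d-2+B^2$.

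For Part (b), consider the signals $x_t\equiv b$ and $x_t\equiv-b$. Under either one, the event $Y_1=\cdots=Y_n=L$ has probability at least $(\min W)^n$. On this event the FIR filter $\mathbf u=\pm(b/L)\mathbf e$ makes no error. Any given filter produces the same outputs in the two cases, and its two cumulative errors sum to at least $2nb^2$. Hence $R_n\ge nb^2$ on this event for one of the two signals. ∎

## V. Stochastic Setting

Because the filter does not use $B_X$, Theorem 1 also applies to unbounded random signals. Let $\{X_t\}$ be stationary and independent of the noise, with $EX_1^2<\infty$. Let $\mathbb D_d=\min_{\mathbf u}E(X_d-\mathbf u^T\mathbf Y_d)^2$ be the MSE of the Wiener FIR filter.

*Corollary 2:* With a constant $\eta_t$,
$$\frac1nE\sum_{t\le n}(X_t-\hat X_t^*)^2\le\mathbb D_d+O\Big(\frac{\ln n}n\Big).$$
If the signal is bounded or Gaussian and (9) is used, the last term can be taken to be $(\Gamma+o(1))(\ln n)/n$.

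*Proof:* Condition on $X^n$ and apply Theorem 1(a) with $B_X=\max_{t\le n}|X_t|$. The Wiener FIR filter has expected cumulative error $n\mathbb D_d+O(1)$. By Jensen's inequality, $E\ln(2+B_X/\sigma)\le\ln(2+EB_X/\sigma)$. Finally, $EB_X\le(nEX_1^2)^{1/2}$ in general, and $EB_X=O(\sqrt{\ln n})$ for bounded or Gaussian signals. ∎

## VI. Discussion

### A. Algorithmic Description

The inverses of $H_t$ and $J_t$ admit rank-one updates. If $\tau$ is $\mathbf e^T\tilde{\mathbf v}_t$ clipped to $[0,1]$, the projection in (7) is
$$\mathbf v_t=\tilde{\mathbf v}_t+\frac{\tau-\mathbf e^T\tilde{\mathbf v}_t}{\mathbf e^TH_t^{-1}\mathbf e}\,H_t^{-1}\mathbf e .$$
The cost is $O(d^2)$ operations per sample, the same as in [1].

### B. Scope of the Results

The converse uses the freedom, allowed in [1], to vary the noise distribution with time. We do not claim that $\Gamma^*$ is optimal for identically distributed noise. For $d=1$, the theorems place the minimax coefficient between $B_N^2-\sigma^2$ and $B_N^2$ without determining it. For $B_N=\sigma$, only the upper bound is proved. Also, Corollary 1 is asymptotic in $n$ for fixed $d$ and $B_N/\sigma$, and the constant $C$ has not been optimized.

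## VII. Concluding Remarks and Future Work

For $d\ge2$ and $B_N>\sigma$, the price of universality in FIR filtering is $[(d-2)\sigma^2+B_N^2+o(1)](\ln n)/n$. A recursive filter that knows only the noise variance achieves it, in expectation and with high probability. It remains open to find the exact coefficient for $d=1$, to decide whether the $O(\sqrt{\ln n})$ remainder can be removed, and to obtain a sharp coefficient for the interval regret of [2].

## Appendix

The index $t$ is dropped where no confusion can result. We always keep it on $\alpha_t$.

### A. Proof of Lemma 1

(a) Write $H=H_{t-1}$. From (5), (7), and $\mathbf p^T\mathbf Y=(1+h)\nu$,
$$\|\mathbf p-\mathbf v\|_H^2=D_{t-1}+2f-a, \tag{22}$$
$$\|\tilde{\mathbf v}-\mathbf v\|_H^2=\|\mathbf p-\mathbf v\|_H^2-(2+h)\nu^2+2\nu c.$$
Replacing $H$ by $H_t$ on the left of the last line adds $(1-\eta)z^2=\nu^2-2\nu c+c^2-\eta z^2$. Projection onto the convex set $\mathcal V$ does not increase the $H_t$-distance to $\mathbf v$, which gives (a).

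(b) Put $G=1+g$ and $\vartheta=2G/(1+G)$. Then $\hat N=\vartheta\nu$ and $G-\vartheta^2=G(\vartheta-1)^2$. Hence
$$(1+h)\nu^2=(1+k)G\nu^2=(1+k)\big\{\hat N^2+G(\hat N-\nu)^2\big\},$$
and (b) follows.

(c) Sum (a) with $\mathbf v=\mathbf 0$ to obtain
$$\|\mathbf v_t\|_{H_t}^2+\sum_{i\le t}(1+h_i)\nu_i^2\le2\sum_{i\le t}\alpha_i\le4t.$$
This is the second claim. The first follows from the same inequality at time $t-1$ and (22) with $\mathbf v=\mathbf 0$. ∎

### B. Proof of Lemma 2

We have $\rho=\hat N^2-c^2-2N(\hat N-c)$ and $\frac\eta4(\hat N-c)^2\le(\hat N-\nu)^2+\frac\eta2z^2$. Lemma 1(a) and (b) therefore give
$$\rho+D_t-D_{t-1}+\frac\eta2z^2\le F\triangleq2f-a-2N(\hat N-c)-k\hat N^2-\frac\eta4(\hat N-c)^2. \tag{23}$$
The predictable quantity $\bar k=a(|s|+B)^2/(1+g)$ satisfies $k\le\bar k\le2k+8B^2a$. Since $k\le h$,
$$\min(\bar k,1)^2\le128B^4\omega. \tag{24}$$

*Case 1: $\bar k>1$.* Maximizing over $\hat N-c$ gives $F\le4-a+4B^2/\eta$. Also $f^2\le4$, and $\omega\ge1/(128B^4)$ by (24). Both forms of (11) hold with $U=U'=0$.

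*Case 2: $\bar k\le1$.* Put
$$\zeta=(1+k)\hat N-c=\frac{\mathbf p^T\mathbf Y}{1+g/2}-\mathbf v^T\mathbf Y=\zeta_0+\zeta_1N,$$
where $\zeta_0$ and $\zeta_1=\alpha_t/(1+g/2)-\alpha\in[-1,2]$ are predictable. Let $\tilde g=g/(1+g/2)$. Then
$$2f=2\zeta_1+\alpha_t\tilde g,\qquad \tilde g\le\ln(1+g),\qquad\tilde g^2\le4\omega. \tag{25}$$
Since $\hat N-c=\zeta-k\hat N$, we have $(\hat N-c)^2\ge\zeta^2/2-k^2\hat N^2$. Since $k\le1$,
$$2Nk\hat N-k\Big(1-\frac k2\Big)\hat N^2\le\frac{N^2k}{1-k/2}\le N^2k+B^2k^2 .$$
Substituting these into (23),
$$F\le\alpha_t\tilde g+(N^2k-a)+B^2k^2+\Big\{2\zeta_1-2N\zeta-\frac\eta8\zeta^2\Big\}. \tag{26}$$

Let $V=\zeta_0^2+\zeta_1^2$. The expression in braces equals $\Xi-\eta V/8$, where
$$\Xi=-\Big(2+\frac{\eta\zeta_1}4\Big)\zeta_0N-\Big(2+\frac{\eta\zeta_1}8\Big)\zeta_1(N^2-1).$$
Here $E_{t-1}\Xi=0$ and $|\Xi|\le5B^2\sqrt V$. Hoeffding's lemma states that a centered variable bounded in absolute value by $r$ has moment generating function at most $e^{\lambda^2r^2/2}$. Hence $U=\Xi-\eta V/16$ has $E_{t-1}e^{\lambda U}\le1$ in the stated range of $\lambda$.

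By (25), $f^2\le2V+2\tilde g^2$. Also $\alpha_t\tilde g=\alpha\tilde g+f\tilde g$ and $f\tilde g\le\eta f^2/64+16\tilde g^2/\eta$. Therefore
$$\alpha_t\tilde g-\frac{\eta V}{16}\le\alpha\ln(1+g)-\frac{\eta f^2}{64}+\frac{17\tilde g^2}\eta .$$
As $k^2\le\omega$ in this case, (26) becomes
$$F\le\alpha\ln(1+g)+(N^2k-a)-\frac{\eta f^2}{64}+\frac{C\omega}\eta+U. \tag{27}$$
The first form of (11) follows from $N^2\le B^2$ and $k\le\ln(1+k)+k^2/2$.

For the second form, $E_{t-1}\{N(s+N)\}=1$ gives
$$E_{t-1}\{N^2(s+N)^2\}-1=\operatorname{Var}_{t-1}(N^2+sN)\le\big(\sqrt{\kappa-1}+|s|\big)^2\le\kappa(1+s^2).$$
By (10), this implies $E_{t-1}\{(N^2-\kappa)k\}\le a$. Let $\Xi'$ be $(N^2-\kappa)k$ minus its conditional mean. Then $|\Xi'|\le2B^2\bar k$ and $N^2k-a\le\kappa k+\Xi'$. By Hoeffding's lemma, $U'=\Xi'-\bar k^2$ has $E_{t-1}e^{\lambda U'}\le1$ for $0\le\lambda\le1/(2B^4)$. Using (24),
$$N^2k-a\le\kappa\ln(1+k)+U'+C\omega,$$
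and (27) completes the proof. ∎

### C. Proof of Lemma 3

(a) Let $\theta_t=1-\eta_t$. The matrix determinant lemma gives
$$\frac{\det J_t}{\det J_{t-1}}=1+\theta_tg_t,\qquad\frac{\det H_t/\det J_t}{\det H_{t-1}/\det J_{t-1}}=\frac{1+\theta_th_t}{1+\theta_tg_t}\ge1+\theta_tk_t .$$
The diagonal entries of $H_t$ are at most $1+tM^2$. Hence $\det J_t\le(1+tM^2)^{d-1}$ and $\det H_t/\det J_t\le1+tM^2$. Since $\ln(1+\theta k)\ge\theta\ln(1+k)$, for every $t$ we have
$$\sum_{i\le t}\theta_i\ln(1+k_i)\le\ln(1+tM^2)\le\ln(1+M^2)+\sum_{i\le t}\frac1i .$$
The weights $1/\theta_t$ are nonincreasing and satisfy $1/\theta_t\le1+2\eta_t\le2$. Summation by parts yields
$$\sum_{t\le n}\ln(1+k_t)\le2\ln(1+M^2)+\sum_{t\le n}\frac{1+2\eta_t}t\le\ell_n .$$
The argument for $g_t$ is the same, with an extra factor $d-1$.

(b) Expanding $\|H_{t-1}^{-1}\mathbf e-\mathbf w/t\|_{H_{t-1}}^2\ge0$ gives
$$a_t\ge\frac{2\mathbf e^T\mathbf w}t-\frac{\|\mathbf w\|_{H_{t-1}}^2}{t^2}$$
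for every $\mathbf w$. Average this over $\mathbf w=\mathbf p_t$ and $\mathbf w=\mathbf v$. By Lemma 1(c) and $\|\mathbf v\|_{H_{t-1}}^2\le4+\sum_{i<t}c_i^2$,
$$a_t\ge\frac{\alpha+f_t}t-\frac1{2t^2}\Big\{4+2\sum_{i\le t}f_i+\sum_{i<t}(c_i^2-\nu_i^2)\Big\}.$$
Now $c_i^2-\nu_i^2=z_i^2-2\nu_iz_i$ and $\sum_{i<t}\nu_i^2\le4t$. The Cauchy–Schwarz inequality gives, for $t\le n$,
$$a_t\ge\frac\alpha t-\frac{|f_t|}t-\frac{3\sqrt Q}{t^{3/2}}-\frac{Q+4}{2t^2}.$$
Sum over $t_0<t\le n$, where $t_0=\lceil Q\rceil+4$, and discard the earlier $a_t>0$. The first term contributes at least $\alpha\ln n-\ln(Q+6)$, even if the range is empty. The three subtracted terms contribute at most $\sqrt{Q/t_0}\le1$, $6\sqrt{Q/t_0}\le6$, and $1/2$, respectively. ∎

### D. Proof of Lemma 4

We use McDiarmid's inequality [12]. If changing the $j$th of several independent variables changes a function $S$ by at most $r_j$, then $P(|S-ES|>\epsilon)\le2\exp(-2\epsilon^2/\sum_jr_j^2)$.

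Consider
$$S=\sum_{i\le t}(m_i+\mathbf w^T\mathbf N_i)(m_i'+\mathbf w'^T\mathbf N_i),$$
with deterministic coefficients satisfying
$$\sum_im_i^2\le1,\qquad\sum_im_i'^2\le1,\qquad\|\mathbf w\|^2\le\frac2t,\qquad\|\mathbf w'\|^2\le\frac2t. \tag{28}$$
Changing one noise sample affects at most $d$ summands, and changes the $i$th by at most $2B\sqrt{2/t}\,(|m_i|+|m_i'|)+4dB^2/t$. Each summand involves at most $d$ noise samples. Thus
$$\sum_jr_j^2\le3d^2\Big(\frac{16B^2}t+\frac{16d^2B^4}t\Big)\le\frac{96d^4B^4}t,$$
and
$$P(|S-ES|>\epsilon)\le2\exp\Big(-\frac{t\epsilon^2}{48d^4B^4}\Big). \tag{29}$$

*The Gram matrix.* Let $K_t=\sum_{i\le t}\mathbf Y_i\mathbf Y_i^T$. For $t\ge2d$,
$$\bar K_t\triangleq EK_t=\sum_{i\le t}\mathbf x_i\mathbf x_i^T+\operatorname{diag}(t,t-1,\ldots,t-d+1)\succeq\frac t2I. \tag{30}$$
If $\mathbf w$ is a column of $\bar K_t^{-1/2}$ and $m_i=\mathbf w^T\mathbf x_i$, the conditions in (28) hold. Apply (29) with $\epsilon=1/(2d)$ to each entry of $\bar K_t^{-1/2}K_t\bar K_t^{-1/2}$. Then $K_t\succeq\bar K_t/2$ except with probability $2d^2e^{-t/C}$. Summing over $t$, we find $t_1$ with $2d\le t_1\le C\ln(e/\delta)$ such that, with probability at least $1-\delta/4$,
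$$K_t\succeq\bar K_t/2\quad\text{for all }t_1\le t\le n. \tag{31}$$

*The sum of the $\omega_t$.* The times $t\le t_1$ contribute at most $2t_1$. For $t>t_1$, (31) gives $H_{t-1}\succeq I+K_{t-1}/2\succeq(t/8)I$, so $a_t\le8/t$ and $h_t\le8dM^2/t$. Hence the $a_t^2$ with $t>t_1$ sum to at most $64$. With $t_2=\lceil M^4\rceil$, the $h_t^2$ with $t>\max(t_1,t_2)$ sum to at most $64d^2$. For the remaining times, the determinant lemma gives
$$\sum_{t\le\min(t_2,n)}\min(h_t,1)^2\le3\sum_{t\le\min(t_2,n)}\ln\Big(1+\frac{h_t}2\Big)\le3d\ln(1+t_2M^2).$$
This proves the first bound in (12).

*The comparator.* Since $E(N_t\mathbf Y_t)=\mathbf e$, we have $\bar{\mathbf v}=n\bar K_n^{-1}\mathbf e$. By (30), $0\le\mathbf e^T\bar{\mathbf v}\le1$ and $\|\bar{\mathbf v}\|\le2$. Let
$$\chi_i=N_i-\bar{\mathbf v}^T\mathbf Y_i=-\bar{\mathbf v}^T\mathbf x_i+(\mathbf e-\bar{\mathbf v})^T\mathbf N_i,\qquad\mathbf G=\sum_{i\le n}\chi_i\mathbf Y_i.$$
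The normal equations give $E\mathbf G=\mathbf 0$. From $E\mathcal L(\bar{\mathbf v})\le E\mathcal L(\mathbf 0)=n$, we get $\sum_i(\bar{\mathbf v}^T\mathbf x_i)^2\le n$ and $\|\mathbf e-\bar{\mathbf v}\|^2\le2$. So $\chi_i/\sqrt n$ has the form required by (28), with $t=n$.

Applying (29) to each coordinate of $\bar K_n^{-1/2}\mathbf G/\sqrt n$ shows that $\|\bar K_n^{-1/2}\mathbf G\|^2\le C\ln(e/\delta)$ with probability at least $1-\delta/4$. On this event and (31),
$$\mathcal L(\bar{\mathbf v})-\min\mathcal L=\mathbf G^TK_n^{-1}\mathbf G\le2\|\bar K_n^{-1/2}\mathbf G\|^2\le C\ln(e/\delta).\qquad∎$$

### E. Proof of Lemma 5

*Construction.* The columns of the $4\times3$ matrix $W$ span the functions $1,x,x^2$ on $\mathcal X$. Hence $W$ has a left inverse $W^+$. For a probability row vector $\mu$ on $\mathcal X$, define the signed array
$$T_\mu(x,y)=(\mu W)(y)\big\{W^+(y,x)+\mu(x)-(\mu WW^+)(x)\big\}.$$
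Since $W^+W=I$,
$$\sum_yT_\mu(x,y)=\mu(x),\qquad\sum_xT_\mu(x,y')W(x,y)=(\mu W)(y)\,1_{\{y=y'\}}. \tag{32}$$
For $y^n\in\mathcal Y^n$, let $\mathbf z_t=[y_{t-1},\ldots,y_{t-d+1}]^T$ and $\mu_t=\mu_{\boldsymbol\beta^T\mathbf z_t,q}$. Set
$$P_\phi(x^n)=\sum_{y^n\in\mathcal Y^n}\prod_{t=1}^nT_{\mu_t}(x_t,y_t). \tag{33}$$
By the first identity in (32), this signed measure has mass one, and its marginal on $x^t$ is (33) with $n$ replaced by $t$.

*Positivity.* Define matrices indexed by $\mathcal Y^{d-1}$ by
$$A_x(\mathbf z,\mathbf z')=4\sum_yT_{\mu_{\boldsymbol\beta^T\mathbf z,q}}(x,y),$$
where the sum is over those $y$ for which $\mathbf z'$ consists of the first $d-1$ entries of $(y,\mathbf z)$. Then
$$P_\phi(x^n)=4^{-n}\,\mathbf r_0A_{x_1}\cdots A_{x_n}\mathbf 1,$$
where the row vector $\mathbf r_0$ is the indicator of the zero state.

At $\phi=\phi_0$, the summands do not depend on $\mathbf z$, and each $A_x$ has row sums one. Any product of $d$ such matrices therefore has identical rows. Let $A\ge1$ bound the $\ell_1$-norms of these finitely many rows. By continuity, we can choose $\varepsilon$ so small that every product $\Pi$ of at most $d$ matrices differs from its value $\Pi^0$ at $\phi_0$ by at most $1/(4A+2)$ in the $\ell_1$-norm of each row. This choice does not depend on $n$.

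Consider the cone
$$\mathcal C=\{\mathbf r:\ \mathbf r\mathbf 1>0,\ \|\mathbf r\|_1\le(2A+1)\,\mathbf r\mathbf 1\},$$
which contains $\mathbf r_0$. If $\mathbf r\in\mathcal C$ and $\mathbf r\mathbf 1=1$, then $\|\mathbf r\Pi-\mathbf r\Pi^0\|_1\le1/2$, so $\mathbf r\Pi\mathbf 1\ge1/2$. If $\Pi$ has exactly $d$ factors, $\mathbf r\Pi^0$ is the common row of $\Pi^0$. In that case $\|\mathbf r\Pi\|_1\le A+1/2$, and so $\mathbf r\Pi\in\mathcal C$. Splitting $A_{x_1}\cdots A_{x_n}$ into blocks of length $d$ and a final shorter block shows that $P_\phi(x^n)>0$.

*Part (a).* Using the second identity of (32) at times $i<t$, and the first at time $t$,
$$P(Y^{t-1}=y^{t-1},X_t=x_t)=\sum_{x^{t-1}}P_\phi(x^t)\prod_{i<t}W(x_i,y_i)=\mu_t(x_t)\prod_{i<t}(\mu_iW)(y_i).$$

*Part (b).* Condition on $Y^{t-1}$, and put $m=\boldsymbol\beta^T\mathbf Z_t$. By (18) and (19), $EY=m$ and $EY^2=m^2+q$. Also $EY^3=L^2m$, because $Y^3=L^2Y$. Consequently,
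$$EN=0=E\psi,\qquad E(NY)=1=E(\psi Y),$$
$$E(NY^2)=EY^3-E\{X(1+X^2)\}=\frac{L^2m-m^3}q-m=E(\psi Y^2).$$
The functions $1,y,y^2$ span all functions on $\mathcal Y$, which proves (b). ∎

### F. Proof of Lemma 6

For $\mathbf y=(y,\mathbf z)\in\mathcal Y^d$ and $m=\boldsymbol\beta^T\mathbf z$, Lemma 5(a) gives the transition probabilities
$$p_\phi(\pm L\mid\mathbf z)=\frac{m^2+q\pm Lm}{2L^2},\qquad p_\phi(0\mid\mathbf z)=1-\frac{m^2+q}{L^2}.$$
They are positive and smooth on $\Phi_\varepsilon$. Let $\boldsymbol\xi(\phi,\mathbf y)=\nabla_\phi\ln p_\phi(y\mid\mathbf z)$.

At $\phi_0$ the outputs are i.i.d., with mean zero, variance $q_0$, and $\operatorname{Var}(Y^2)=q_0(L^2-q_0)$. Let $P_0$ be the corresponding product law on $\mathcal Y^d$, and let $E_0$ be its expectation. At $\phi_0$,
$$\boldsymbol\xi=\Big(\frac{y\mathbf z}{q_0},\ \frac{y^2-q_0}{q_0(L^2-q_0)}\Big),\qquad\nabla_\phi\psi=-\Big(\frac{\mathbf z}{q_0},\ \frac y{q_0^2}\Big),$$
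$$\mathcal I\triangleq E_0\boldsymbol\xi\boldsymbol\xi^T=\operatorname{diag}\Big(1,\ldots,1,\frac1{q_0(L^2-q_0)}\Big).$$
Define $\boldsymbol\gamma(\mathbf y)=\mathcal I^{-1}\nabla_\phi\psi(\phi_0,\mathbf y)$. Then
$$E_0\,\boldsymbol\gamma^T\nabla_\phi\psi(\phi_0,\cdot)=E_0\,\boldsymbol\gamma^T\mathcal I\boldsymbol\gamma=\frac{d-1}{q_0}+\frac{L^2-q_0}{q_0^2}=\Gamma_0>0. \tag{34}$$

Take the prior $\pi$ to be a product of cosine-squared densities on $\Phi_\varepsilon$. It vanishes on the boundary and has finite Fisher information. Below, $o(1)$ denotes quantities that tend to zero with $\varepsilon$, uniformly in $t$ and $n$. For $t\ge d$, the law of $\mathbf Y_t$ given $(\phi,Y^{t-d})$ is a product of $d$ transition probabilities. Hence
$$P(\mathbf Y_t=\mathbf y\mid\phi,Y^{t-d})=(1+o(1))P_0(\mathbf y), \tag{35}$$
uniformly in all arguments.

The gradient in $\phi$ of the joint log-density of $(\phi,Y^t)$ is
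$$\mathbf S_t=\nabla\ln\pi(\phi)+\sum_{i\le t}\boldsymbol\xi(\phi,\mathbf Y_i).$$
Neither $F(Y^t)$ nor $\boldsymbol\gamma(\mathbf Y_t)$ depends on $\phi$. Integration by parts in $\phi$, followed by (34) and (35), gives
$$E\big\{(F-\psi)\,\boldsymbol\gamma(\mathbf Y_t)^T\mathbf S_t\big\}=E\big\{\boldsymbol\gamma(\mathbf Y_t)^T\nabla_\phi\psi(\phi,\mathbf Y_t)\big\}=\Gamma_0+o(1). \tag{36}$$

For $t\ge2d$, let $\mathbf S'=\sum_{i=d}^{t-d}\boldsymbol\xi(\phi,\mathbf Y_i)$. Given $\phi$, its summands are martingale differences, so (35) gives $E\mathbf S'\mathbf S'^T\preceq(1+o(1))\,t\,\mathcal I$. Since $\mathbf S'$ is a function of $(\phi,Y^{t-d})$, a second use of (35) yields
$$E\big(\boldsymbol\gamma(\mathbf Y_t)^T\mathbf S'\big)^2\le(1+o(1))\,E_0\big\{\boldsymbol\gamma^T(E\mathbf S'\mathbf S'^T)\boldsymbol\gamma\big\}\le(\Gamma_0+o(1))\,t.$$
The difference $\mathbf S_t-\mathbf S'$ consists of the prior score and $2d-1$ bounded terms. So $\boldsymbol\gamma(\mathbf Y_t)^T(\mathbf S_t-\mathbf S')$ has $L^2$-norm at most some $C_\varepsilon$ that does not depend on $t$. Applying the Cauchy–Schwarz inequality to (36),
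$$E(F-\psi)^2\ge\frac{(\Gamma_0+o(1))^2}{\big(\sqrt{(\Gamma_0+o(1))t}+C_\varepsilon\big)^2}.$$
Choosing first $\varepsilon$ small and then $t'$ large proves the lemma. ∎

## References

[1] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1068–1083, 2009.

[2] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

[3] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, pp. 213–248, 2001.

[4] A. Singer, S. Kozat, and M. Feder, "Universal linear least squares prediction: Upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, pp. 2354–2362, 2002.

[5] K. Azoury and M. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, pp. 211–246, 2001.

[6] B. Kulis and P. Bartlett, "Implicit online learning," in *Proc. Int. Conf. Mach. Learn.*, 2010.

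[7] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[8] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588, 2023.

[9] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[10] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, pp. 5–28, 2005.

[11] R. Brown, J. Durbin, and J. Evans, "Techniques for testing the constancy of regression relationships over time," *J. Roy. Statist. Soc. B*, vol. 37, pp. 149–192, 1975.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.
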